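# A Strict Depth Hierarchy for Generalization: Exact Error Exponents of Norm-Minimizing Residual-like ReLU Networks on Multi-index Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Nitanda and Suzuki (2020) introduced residual-like networks whose generalization bound does not grow with depth. Such a bound leaves open what depth does to the error itself. We answer this for ReLU networks of that type with unrestricted width, trained by norm minimization. Inputs are uniform on $[0,1]^d$ with $d\ge8$ fixed. The target is a $\beta$-Hölder function of $k$ linear features, where $0<\beta\le1$ and either $k=1$ or $3\le k\le d$.

From $n$ noiseless examples, the minimum-norm interpolant with $T$ blocks has mean absolute test error at most $n^{-\beta/\theta_T}$ up to logarithms, for an explicit $\theta_T$. One fixed target gives a matching lower bound at every depth and under every strictly increasing norm penalty. With Gaussian noise, the best in-sample error of norm-constrained least squares is $n^{-\beta/(2\beta+\theta_T)}$ in the same sense.

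For $5\le k<d$, the sequence $\theta_T$ decreases strictly to $k$. Each added block then improves the error by a power of $n$, and the optimal exponent is reached only at unbounded depth. For $k=1$, each added block makes the exponent worse. The results concern minimizers, not the time needed to compute them.

## 1 Introduction

Norm-based generalization bounds usually deteriorate as layers are added. Nitanda and Suzuki (2020) removed this effect for an architecture derived from the Frank–Wolfe method. In their bound, the complexity term is of order $1/(\gamma_n\sqrt n)$ at every depth, where $\gamma_n$ is a margin. However, that margin and the comparator in their convergence theorem both belong to networks with one hidden layer. Their theory therefore permits depth without saying whether a deeper learner predicts better.

To settle this, one needs a lower bound on the error of the learner at each depth, matched by an upper bound. Comparing expressive power is not enough. Extra depth makes the target cheaper to represent, but it also makes the sample cheaper to memorize.

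In this paper, we compute both costs and the resulting error for regression, where the least norm of an interpolant plays the role of $1/\gamma_n$. Define

$$s_1(d)=\frac{d+3}2,\qquad s_{T+1}(d)=\frac d2+2-\frac d{s_T(d)},\qquad \theta_T=\frac{d\,s_T(k)}{s_T(d)}.\tag{1}$$

For a target that depends on $k$ directions in $\mathbb R^d$, a norm-minimizing learner of depth $T$ behaves as if the dimension were $\theta_T$.

**Contributions.** The following statements assume uniform inputs, fixed $d\ge8$, $0<\beta\le1$, and $k=1$ or $3\le k\le d$.

- We find the exact error exponent at every depth. It applies to test error for noiseless labels (Theorem 1) and to in-sample error for Gaussian noise (Theorem 2).
- We obtain a strict depth hierarchy for generalization. On one fixed learning problem, every block helps if $5\le k<d$, and every block hurts if $k=1$ (Corollary 1).
- For $k\ge4$, we show that leaving the depth unrestricted attains the optimal exponent for $k$ variables, without knowledge of the relevant directions (Theorem 3). The proof uses the depth-free bound of Nitanda and Suzuki.

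**Related Work.** The closest result is by Parkinson et al. (2024). They separate the sample complexity of norm-based learners with one and two hidden layers, exponentially in the dimension. We borrow their observation that a regularized learner never has a larger norm than an interpolant. Ardeshir et al. (2023) showed that shallow minimum-norm interpolants can miss low-dimensional structure. Our gaps are polynomial, but they are exact and hold between every pair of consecutive depths.

Bach (2017) proved the upper bound $n^{-1/(k+3)}$, up to logarithms, for shallow networks and Lipschitz functions of $k$ projections. Since $\theta_1\to k+3$ as $d\to\infty$, Theorem 1 shows that the extra 3 is real for minimum-norm interpolation.

Our norms are equivalent to the neural tree norms of E and Wojtowytsch (2020), studied further by Nakhleh and Nowak (2026). The exponent $s_1$ appears in Bach (2017), Siegel and Xu (2024), and Yang and Zhou (2023). Jiao et al. (2023) bound the approximation error of deep norm-constrained networks. The preprint arXiv:2612.20642 shows that a second hidden layer improves on the shallow approximation rate, and Safran (2026) proves a depth hierarchy measured by width. These works do not give lower bounds on the error of a norm-minimizing learner at every depth. We prove the approximation and covering estimates that we need as tools.

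## 2 Preliminary

### 2.1 Problem setting

Let $\nu$ be the uniform distribution on $\mathcal X=[0,1]^d$. Let $X_1,\dots,X_n$ be independent draws from $\nu$, with empirical measure $\nu_n$.

**Assumption 1.** $d\ge8$, $0<\beta\le1$, and either $k=1$ or $3\le k\le d$.

Let $\mathcal H$ be the set of targets $f^*=g^*\circ A$. Here $A$ is an affine map from $\mathcal X$ into $[0,1]^k$, $|g^*|\le1$, and $|g^*(u)-g^*(v)|\le\|u-v\|_\infty^\beta$. Labels are either *noiseless*, $Y_i=f^*(X_i)$, or *noisy*, $Y_i=f^*(X_i)+\xi_i$ with independent standard Gaussian $\xi_i$.

Constants may depend on $d,k,\beta,T$ and the step sizes below. The symbols $\tilde O$ and $\tilde\Omega$ also hide a fixed power of $\log n$. In deterministic statements, they hide a power of the logarithm of the resolution or norm budget. "With high probability" means with probability tending to one as $n\to\infty$.

### 2.2 Network architecture

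Let $\sigma(u)=\max(u,0)$ and $\tilde x=(1,x)$. For a matrix $C$, let $|C|$ be the largest $\ell_1$-norm of a row. Fix step sizes $\eta_t\in(0,1)$, for example $\eta_t=2/(t+3)$.

**Definition 1.** A residual-like network of depth $T$ is given by $\phi_0(x)=E\tilde x$ and

$$\phi_{t+1}(x)=(1-\eta_t)\phi_t(x)+\eta_t\big(C_t\sigma(D_t\tilde x)+C'_t\sigma(D'_t\phi_t(x))\big),\qquad 0\le t<T.$$

The matrices have arbitrary finite sizes and satisfy $|E|,|C_t|,|D_t|,|D'_t|\le1$ and $|C'_t|\le1/2$. Let $\mathcal B_T$ be the uniform closure on $\mathcal X$ of $\{w^\top\phi_T:\|w\|_1\le1\}$, and let $\mathcal B_\infty$ be the closure of $\bigcup_T\mathcal B_T$. For $T\le\infty$, set

$$\Lambda_T(f)=\inf\{K>0:f\in K\mathcal B_T\}.$$

**Remark.** This is the architecture of Nitanda and Suzuki, with their contraction constant $1/2$. We specialize to ReLU and scalar outputs, add a bias coordinate, and let the feature vector have any width.

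For proofs we use a simpler norm. Let

$$\mathcal F_0=\{a^\top\tilde x:\|a\|_1\le1\},\qquad \mathcal F_{T+1}=\Big\{\sum_ia_i\sigma(g_i):g_i\in\mathcal F_T,\ \sum_i|a_i|\le1\Big\},$$

where the sums are finite. Let $\|\cdot\|_{[T]}$ be the norm whose unit ball is the uniform closure $\overline{\mathcal F}_T$.

**Proposition 1.** *For each finite $T\ge1$, the norms $\Lambda_T$ and $\|\cdot\|_{[T]}$ agree up to constant factors.*

### 2.3 Generalization bound

The next statement is the depth-free estimate behind Theorem 1 of Nitanda and Suzuki, adapted to our setting.

**Proposition 2.** *Functions in $\mathcal B_\infty$ are bounded by 2 and are 2-Lipschitz in $\ell_\infty$. For any $x_1,\dots,x_n\in\mathcal X$ and independent uniform signs $\tau_i$,*

$$\mathbb E\sup_{f\in\mathcal B_\infty}\frac1n\sum_i\tau_if(x_i)\le\frac{2\sqrt{2\log(2d+2)}+4}{\sqrt n}.$$

In particular, every $\mathcal B_T$ is compact.

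## 3 Brief Review of Norm-based Learning

For noiseless labels, let $\Lambda_T^{\min}$ be the least value of $\Lambda_T$ among functions that interpolate the sample. We call $\hat f$ a *norm-based estimate of depth $T$* if

$$\Lambda_T(\hat f)\le2\Lambda_T^{\min}.$$

If $\hat f$ also interpolates the sample, we call it a *minimum-norm interpolant*.

Norm-based estimates include every minimizer of

$$\frac1n\sum_il(f(X_i),Y_i)+\mathrm{pen}(\Lambda_T(f)),$$

provided that $l(u,y)\ge l(y,y)$ and the penalty is strictly increasing. Indeed, an interpolant of smaller norm would have a smaller objective. The penalty may depend on the data, or even on the target.

For noisy labels, $\hat f_{T,K}$ denotes any minimizer of $\sum_i(f(X_i)-Y_i)^2$ over $K\mathcal B_T$. For $T=1$, this is a problem over a convex hull of shallow networks, the kind that Frank–Wolfe boosting solves.

## 4 Networks of Small Norm

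A learner can fit the sample by representing the target or by memorizing the labels. We bound the cost of each.

The recursion in (1) is an increasing map of $s_T$, and

$$s_T-s_{T+1}=\frac{(s_T-2)(s_T-d/2)}{s_T}.$$

Hence $s_T(1)=2$ for all $T$. For $d\ge3$, the sequence $s_T(d)$ decreases strictly to $\max(2,d/2)$. We write $\alpha_T(d)=d/s_T(d)$, which lies in $[1,2)$ for $d\ge3$. Thus $\theta_T=\alpha_T(d)s_T(k)$.

**Proposition 3 (Representation).** *Under Assumption 1, for every $f^*\in\mathcal H$ and $N\ge2$ there is $f_N$ with*

$$\|f_N-f^*\|_\infty=O(N^{-\beta}),\qquad\Lambda_T(f_N)=\tilde O(N^{s_T(k)-\beta}).$$

**Proposition 4 (Memorization).** *Let $d\ge8$. With high probability, for every $v\in[-1,1]^n$ there is $f$ with $f(X_i)=v_i$ for all $i$ and $\Lambda_T(f)=\tilde O(n^{1/\alpha_T(d)})$.*

Both proofs write a rapidly varying function as an average of products. Each product consists of a slowly varying function, built with one layer fewer, and random functions of single coordinates.

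## 5 Convergence Analyses

We first state two limits on what a network of given norm can do.

**Proposition 5.** *Let $d\ge8$. Fix $f^*$ with $|f^*|\le1$ and a deterministic $K=K_n\ge1$. With high probability, every $f\in K\mathcal B_T$ satisfies*

$$\|f-f^*\|_{L_1(\nu)}\le C\|f-f^*\|_{L_1(\nu_n)}+\tilde O(Kn^{-1/\alpha_T(d)}).$$

**Proposition 6.** *Under Assumption 1, there is $f^\circ\in\mathcal H$ such that, for every finite $T\ge1$, as $K\to\infty$,*

$$\inf_{f\in K\mathcal B_T}\|f-f^\circ\|_{L_1(\nu)}=\tilde\Omega\big(K^{-\beta/(s_T(k)-\beta)}\big).$$

The target $f^\circ$ depends on neither $T$ nor $n$.

**Theorem 1 (Noiseless labels).** *Suppose Assumption 1 holds and fix a finite $T\ge1$.*

*(i) For every $f^*\in\mathcal H$, with high probability every minimum-norm interpolant of depth $T$ satisfies*

$$\|\hat f-f^*\|_{L_1(\nu)}=\tilde O(n^{-\beta/\theta_T}).$$

*(ii) For $f^*=f^\circ$, with high probability every norm-based estimate of depth $T$ satisfies*

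$$\|\hat f-f^*\|_{L_1(\nu)}=\tilde\Omega(n^{-\beta/\theta_T}).$$

*Proof.* Put $N=n^{1/\theta_T}$ and

$$K=N^{s_T(k)-\beta}=N^{-\beta}n^{1/\alpha_T(d)}.$$

Take $f_N$ from Proposition 3. Its residuals on the sample are $O(N^{-\beta})$, so Proposition 4 corrects them at a cost of $\tilde O(K)$. Hence

$$\Lambda_T^{\min}=\tilde O(K).\tag{2}$$

Proposition 5 now bounds the error of a minimum-norm interpolant by $\tilde O(Kn^{-1/\alpha_T(d)})=\tilde O(N^{-\beta})$. For $f^*=f^\circ$, Proposition 6 bounds the error of every function of norm $\tilde O(K)$ from below by $\tilde\Omega(N^{-\beta})$. ∎

**Theorem 2 (Noisy labels).** *Suppose Assumption 1 holds and fix a finite $T\ge1$.*

*(i) There is a deterministic $K=K_n$ such that, for every $f^*\in\mathcal H$, with high probability*

$$\|\hat f_{T,K}-f^*\|_{L_2(\nu_n)}=\tilde O\big(n^{-\beta/(2\beta+\theta_T)}\big).$$

*(ii) For $f^*=f^\circ$, with high probability*

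$$\inf_{K>0}\|\hat f_{T,K}-f^*\|_{L_2(\nu_n)}=\tilde\Omega\big(n^{-\beta/(2\beta+\theta_T)}\big).$$

**Corollary 1 (Main result).** *Let $d\ge8$ and $0<\beta\le1$.*

*(i) If $5\le k<d$, then $\theta_1>\theta_2>\cdots$ and $\theta_T\to k$. Consequently, for every $T$ there is $c>0$ with the following property. On noiseless samples from $f^\circ$, with high probability, every norm-based estimate of depth $T$ has at least $n^c$ times the $L_1(\nu)$ error of every minimum-norm interpolant of depth $T+1$.*

*(ii) If $k=1$, then $\theta_1<\theta_2<\cdots$ and $\theta_T\to4$. The same comparison holds with the two depths exchanged.*

For $k=d$ we have $\theta_T=d$, so depth has no effect on the exponent. Table 1 evaluates (1) in the other two cases.

Table 1: The effective dimension $\theta_T$ for $d=20$. Smaller is better.

| | $T=1$ | $T=2$ | $T=3$ | $T=4$ | limit |
|---|---|---|---|---|---|
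| $k=5$ | 6.957 | 6.335 | 5.893 | 5.618 | 5 |
| $k=1$ | 3.478 | 3.898 | 3.980 | 3.996 | 4 |

**Theorem 3 (Unrestricted depth).** *Suppose Assumption 1 holds with $k\ge4$. Fix $\zeta>0$ and $f^*\in\mathcal H$. Each of the following holds with high probability.*

*(i) For noiseless labels, every minimum-norm interpolant for $\Lambda_\infty$ has $L_1(\nu)$ error at most $n^{-\beta/k+\zeta}$.*

*(ii) For noisy labels and a suitable deterministic $K$, the $L_2(\nu_n)$ error of $\hat f_{\infty,K}$ is at most $n^{-\beta/(2\beta+k)+\zeta}$.*

These are the classical optimal exponents for Hölder functions of $k$ known variables (Novak, 1988; Stone, 1982). The estimate in (i) has no tuning parameter and uses no knowledge of $A$, $k$ or $\beta$.

## 6 Conclusion

Under Assumption 1, we have determined how depth changes the error exponent of norm-minimizing residual-like ReLU networks. For $5\le k<d$, every block improves it, and the depth-free bound yields the optimal exponent in the limit. For $k=1$, every block worsens it.

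The lower bounds concern norm-based learning. They do not cover other forms of regularization, such as limiting the number of neurons. We have not analyzed the iterates of the layer-wise algorithm of Nitanda and Suzuki. The cases $k=2$ and $d<8$ are not treated here, nor are lower bounds for classification error or for test error under noise.

## References

- Ardeshir, N., Hsu, D., and Sanford, C. (2023). Intrinsic dimensionality and generalization properties of the R-norm inductive bias. *COLT*.
- Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18(19).
- Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17.
- Chatterjee, S. (2014). A new perspective on least squares under convex constraint. *Annals of Statistics*, 42.
- *Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou* (2026). arXiv:2612.20642.
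- E, W. and Wojtowytsch, S. (2020). On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623.
- Jiao, Y., Wang, Y., and Yang, Y. (2023). Approximation bounds for norm constrained neural networks with applications to regression and GANs. arXiv:2201.09418.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.
- Mao, T., Siegel, J. W., and Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint.
- Nakhleh, J. and Nowak, R. D. (2026). Deep neural variation spaces: A unifying perspective on depth and complexity. arXiv:2607.05546.
- Nitanda, A. and Suzuki, T. (2020). Functional gradient boosting for learning residual-like networks with statistical guarantees. *AISTATS*.
- Novak, E. (1988). *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Springer.
- Parkinson, S., Ongie, G., Willett, R., Shamir, O., and Srebro, N. (2024). Depth separation in norm-bounded infinite-width neural networks. arXiv:2402.08808.
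- Safran, I. (2026). Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
- Siegel, J. W. and Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. *Foundations of Computational Mathematics*, 24.
- Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10.
- Yang, Y. and Zhou, D.-X. (2023). Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. arXiv:2304.01561.

## Appendix

Besides standard concentration inequalities, we use four facts (see Ledoux and Talagrand, 1991). Here $\xi$ is a standard Gaussian vector and the $\tau$'s are independent uniform signs.

- **Contraction.** For 1-Lipschitz maps $u_i$, we have $\mathbb E\sup_{a\in A}\sum\tau_iu_i(a_i)\le\mathbb E\sup_{a\in A}\sum\tau_ia_i$.
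- **Maximal inequality.** For at most $e^H$ vectors of Euclidean length at most $r$, we have $\mathbb E\max_a\xi^\top a\le r\sqrt{2H}$.
- **Sudakov.** If $W=\mathbb E\sup_{a\in A}\xi^\top a$ and $m\ge1$, then $A$ is covered by at most $e^m$ Euclidean balls of radius $CW/\sqrt m$ with centers in $A$.
- **Bonami.** A polynomial $b$ of degree at most $d$ in independent signs satisfies $\|b\|_{L_r}\le(r-1)^{d/2}\|b\|_{L_2}$ for $r\ge2$.

### A Elementary properties of the norms

The definition gives $\|f\|_\infty\le\|f\|_{[T]}$, $\|1\|_{[T]}\le1$ and $\|\sigma(f)\|_{[T+1]}\le\|f\|_{[T]}$. Since $f=\sigma(f)-\sigma(-f)$, we also have $\|f\|_{[T+1]}\le2\|f\|_{[T]}$. The unit ball is closed and convex, so the triangle inequality extends to integrals.

**Proof of Proposition 1.** By these inequalities and induction, every coordinate of $\phi_t$ has $\|\cdot\|_{[t]}$-norm bounded by a constant depending on $t$.

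Conversely, write $f\in\mathcal F_T$ as a finite tree and give each node its own coordinate. Take $E=0$, so a coordinate is zero until a block writes to it. Block 0 writes $c_1g$ for each node $g\in\mathcal F_1$, where $c_1=\eta_0$. For a node $g=\sum a_i\sigma(g_i)\in\mathcal F_{t+1}$, block $t$ reads the coordinates $c_tg_i$ and writes $c_{t+1}g$, where $c_{t+1}=\eta_tc_t/2$. Thus $c_Tf\in\mathcal B_T$. Take closures. ∎

**Proof of Proposition 2.** Let $\mathcal A_t=\{w^\top\phi_t:\|w\|_1\le1\}$. Then

$$\mathcal A_{t+1}\subset(1-\eta_t)\mathcal A_t+\eta_t\,\mathrm{conv}(\pm\sigma(\mathcal A_0))+\tfrac{\eta_t}2\,\mathrm{conv}(\pm\sigma(\mathcal A_t)).$$

The bounds on values and Lipschitz constants follow by induction.

Let $\mathfrak R_t$ be the Rademacher average of $\mathcal A_t$, and let $b$ bound its values. Put $Z(\tau)=\sup_{g\in\mathcal A_t}n^{-1}\sum\tau_i\sigma(g(x_i))$. Contraction gives $\mathbb EZ\le\mathfrak R_t$, and the Efron–Stein inequality gives $\mathrm{Var}\,Z\le b^2/n$. Since $Z(\tau)$ and $Z(-\tau)$ have the same law,

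$$\mathbb E\max(Z(\tau),Z(-\tau))\le\mathfrak R_t+b/\sqrt n.$$

Therefore $\mathfrak R_{t+1}\le(1-\eta_t/2)\mathfrak R_t+\eta_t(\mathfrak R_0+2/\sqrt n)$.

To treat all depths at once, let $\mathcal U=\mathrm{conv}\bigcup_t\mathcal A_t$. By induction, every $\mathcal A_t$ lies in the convex hull of $\mathcal A_0$ and

$$\mathcal V=\mathrm{conv}(\pm\sigma(\mathcal A_0))+\tfrac12\mathrm{conv}(\pm\sigma(\mathcal U)).$$

The coordinates of $\tilde x$ are nonnegative, so $\mathcal A_0\subset\mathrm{conv}(\pm\sigma(\mathcal A_0))\subset\mathcal V$. Hence $\mathcal U\subset\mathcal V$. The same estimate applied to the finite Rademacher average $\mathfrak R$ of $\mathcal U$ gives

$$\mathfrak R\le\mathfrak R_0+\frac1{\sqrt n}+\frac12\Big(\mathfrak R+\frac2{\sqrt n}\Big).$$

Finally, $\mathfrak R_0\le\sqrt{2\log(2d+2)/n}$. ∎

**Lemma 1.**

*(a) If $|u|\le b$ and $G\in C^2[-b,b]$, then*

$$\|G(u)\|_{[T+1]}\le|G(-b)|+\big(|G'(-b)|+\|G''\|_{L_1[-b,b]}\big)(\|u\|_{[T]}+b).$$

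*(b) If $u_0,\dots,u_d$ are bounded by a constant, then $\|\prod_iu_i\|_{[T+1]}=O(1+\sum_i\|u_i\|_{[T]})$.*

*(c) For $f\in C_c^\infty(\mathbb R^d)$, we have $\|f\|_{[1]}=O(\|f\|_{H^{(d+3)/2}})$.*

*Proof.* Part (a) follows from Taylor's formula

$$G(u)=G(-b)+G'(-b)\sigma(u+b)+\int_{-b}^bG''(t)\sigma(u-t)\,dt.$$

For (b), polarization writes the product as a fixed linear combination of the powers $(\pm u_0\pm\dots\pm u_d)^{d+1}$. Apply (a) to each.

Part (c) is known (Mao et al., 2024), and we recall the argument. Up to a constant, Fourier inversion gives $f(x)=\int_{S^{d-1}}G_\omega(\omega^\top x)\,d\omega$, where

$$G_\omega(t)=\mathrm{Re}\int_0^\infty\hat f(r\omega)e^{irt}r^{d-1}\,dr.$$

By (a), the integrand has norm $O(\|G_\omega\|_{H^2(\mathbb R)})$. By Cauchy–Schwarz and Plancherel, the square of $\int\|G_\omega\|_{H^2}\,d\omega$ is at most $C\int(1+|y|)^4|y|^{d-1}|\hat f(y)|^2\,dy$. ∎

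### B Proofs for Section 4

Fix a smooth $\psi_0:\mathbb R\to[0,1]$ that is supported in $(-2,2)$ and equals 1 on $[-1,1]$. Put $\psi(x)=\prod_i\psi_0(x_i)$. A *bump sum at resolution $R\ge1$* is a function

$$f(x)=\sum_zc_z\psi(Rx-z).$$

Here $z$ runs over those points of a translate of $\mathbb Z^d$ whose bumps meet the unit cube.

**Lemma 2.** *Let the dimension be $d=1$ or $d\ge3$, write $s_T=s_T(d)$, and let $f$ be a bump sum.*

*(a) $\|f\|_{[1]}=O\big(R^{3/2}(\sum c_z^2)^{1/2}\big)$.*

*(b) $\|f\|_{[T]}=\tilde O(R^{s_T}\max|c_z|)$.*

*(c) Let $d\ge3$, $T\ge2$ and $M=R^{2/s_{T-1}}$. Let $V^2$ be the largest value of $\sum_{z/R\in Q}c_z^2$ over axis-parallel cubes $Q$ of side $1/M$. Then $\|f\|_{[T]}=\tilde O(R^2V)$.*

*Proof.* The bumps have bounded overlap, so $\|f\|_{H^m}=O(R^{m-d/2}(\sum c_z^2)^{1/2})$ for integers $m\ge0$. Interpolation extends this to real $m\ge0$, and Lemma 1(c) gives (a). Part (a) implies (b) when $T=1$ or $d=1$. It also implies all claims when $R$ is bounded.

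Now let $d\ge3$ and assume (b) at depth $T-1$. Since $s_{T-1}>2$, we may assume $M\le R/4$. Assign each $z$ to a nearest point $q\in\mathbb Z^d$ to $Mz/R$, and call the resulting groups $Z_q$. If $z\in Z_q$ and $\psi(Rx-z)\ne0$, then

$$\|Mx-q\|_\infty\le\tfrac12+2M/R\le1,$$

so $\psi(Mx-q)=1$.

Take independent signs $\tau_{i,a}$, one for each coordinate $i$ and each value $a$ of $z_i$. Put $\tau_z=\prod_i\tau_{i,z_i}$ and define

$$b_q=\sum_{z\in Z_q}c_z\tau_z,\qquad e(x)=\sum_qb_q\psi(Mx-q),\qquad h_i(x)=\sum_a\tau_{i,a}\psi_0(Rx_i-a).$$

We have $\prod_ih_i=\sum_z\tau_z\psi(Rx-z)$, and the $\tau_z$ are orthonormal. Hence

$$f=\mathbb E\Big[e\prod_ih_i\Big].$$

Let $b=\max_q|b_q|$. Then $|e|\le4^db$, and the induction hypothesis gives $\|e\|_{[T-1]}=\tilde O(M^{s_{T-1}}b)=\tilde O(R^2b)$. Also $|h_i|\le4$, and $\|h_i\|_{[T-1]}=O(R^2)$ by Lemma 1(a). Applying Lemma 1(b) to $e/b,h_1,\dots,h_d$ whenever $b\ne0$ gives

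$$\|f\|_{[T]}=\tilde O(R^2\,\mathbb Eb).$$

There are $O(M^d)$ groups, and $\mathbb Eb_q^2\le V^2$ for each. Bonami's inequality with $r=2+\log R$ gives $\mathbb Eb=\tilde O(V)$, which proves (c).

Finally, $V=O((R/M)^{d/2}\max|c_z|)$ and $R^2(R/M)^{d/2}=R^{s_T}$. This proves (b) at depth $T$. ∎

**Proof of Proposition 3.** Work in dimension $k$, and extend $g^*$ to $\mathbb R^k$ by clipping the coordinates. Put $\chi_j(u)=2^{jk}\psi(2^ju)/\int\psi$.

For bounded $v$, the convolution $v*\chi_j$ is an average, over lattice translates, of bump sums at resolution $2^j$ with coefficients $O(\|v\|_\infty)$. By Lemma 2(b), its norm is $\tilde O(2^{js_T(k)}\|v\|_\infty)$.

Let $g_j=g^**\chi_j*\chi_j$. Then $\|g_j-g^*\|_\infty=O(2^{-j\beta})$ and

$$g_{j+1}-g_j=\big(g^**(\chi_{j+1}-\chi_j)\big)*(\chi_{j+1}+\chi_j).$$

The first factor is $O(2^{-j\beta})$ uniformly. Summing gives $\|g_j\|_{[T]}=\tilde O(2^{j(s_T(k)-\beta)})$.

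Take $j=\lceil\log_2N\rceil$ and $f_N=g_j\circ A$. Each coordinate of $A$ lies in $2\mathcal F_0$, so composition with $A$ at most doubles the norm. ∎

**Proof of Proposition 4.** Let $r_i$ be the smaller of $n^{-1/d}$ and the $\ell_\infty$-distance from $X_i$ to the nearest other sample point. Let $R_i$ be the power of two in $[4/r_i,8/r_i)$, and let $z_i$ be a lattice point nearest to $R_iX_i$. The bump $\psi(R_ix-z_i)$ equals 1 at $X_i$ and vanishes at all other sample points. Thus

$$f(x)=\sum_iv_i\psi(R_ix-z_i)$$

interpolates $v$.

Some pair of sample points lies within distance $r$ with probability at most $n^2(2r)^d$. So with high probability $4n^{1/d}\le R_i\le n^{2/d}\log n$ for all $i$, and only $O(\log n)$ resolutions occur.

Fix such a resolution $R$. Put $\ell=1$ if $T=1$, and $\ell=R^{-2/s_{T-1}(d)}$ otherwise. We claim that, with high probability, every cube of side $2\ell$ contains

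$$\tilde O(1+n^2\ell^dR^{-d})\tag{3}$$

points with $R_i=R$, simultaneously for all these resolutions.

It suffices to treat polynomially many fixed cubes $Q$. By Chernoff's bound, the $8/R$-neighborhood of each contains at most $B=C(\log n+n\ell^d)$ points. This proves (3) if $R<8n^{1/d}$.

Otherwise, a point with $R_i=R$ has a neighbor within distance $8/R$. Reveal the points in order. As long as at most $B$ revealed points lie in the neighborhood of $Q$, the next point falls in $Q$ and within $8/R$ of an earlier point with conditional probability at most $B(16/R)^d$. By binomial domination, this happens $O(\log n+nBR^{-d})$ times, except with probability $n^{-C'}$ for any prescribed $C'$. Reversing the order handles later neighbors. Since $nR^{-d}\le1$, a union bound proves (3).

Apply Lemma 2(a) if $T=1$, and Lemma 2(c) otherwise. The part of $f$ at resolution $R$ has norm

$$\tilde O\big(R^2+nR^{s_T(d)-d}\big).$$

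The second term is at most $n^{s_T(d)/d}$, because $s_T(d)\le d$ and $R\ge n^{1/d}$. The first is $\tilde O(n^{4/d})$, and $4/d\le1/2<s_T(d)/d$. Sum over $R$. ∎

### C Covering estimates

Lemmas 3 and 4 hold in any dimension $d\ge3$. At level $j\ge0$, divide the cube into $n_j=2^{jd}$ closed cells of side $\delta=2^{-j}$. Let $I_j$ be multilinear interpolation at their vertices, and put $\Delta_jf=f-I_jf$.

A *selection* $P$ at level $j$ chooses one point $x_Q$ in each cell $Q$. We write $\|\cdot\|_{p,P}$ for the $L_p$-norm under the uniform distribution on these $n_j$ points.

**Lemma 3.** *For every $T$, every $f\in\overline{\mathcal F}_T$ and every selection $P$,*

$$\|\Delta_jf\|_\infty\le\delta,\qquad\|\Delta_jf\|_{1,P}=O(\delta^2),\qquad\|\Delta_jf\|_{2,P}=O(\delta^{3/2}).$$

*Proof.* The first bound holds because $f$ is 1-Lipschitz in $\ell_\infty$. The third follows from the other two.

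For the second, we use the familiar decomposition of a ReLU network into convex functions. Every $f\in\mathcal F_T$ equals $u-v$ with $u,v$ convex and 1-Lipschitz on $\mathbb R^d$. Indeed, this property is preserved by combinations with $\sum|a_i|\le1$, and $\sigma(u-v)=\max(u,v)-v$.

Let $z$ be the lowest vertex of a cell $Q$, and let $a$ be an affine function supporting $u$ at $z$. Let $e_i$ be the coordinate vectors. The cell lies in the convex hull of $z$ and the points $z+d\delta e_i$. Since $u-a$ is nonnegative and convex, on $Q$ we have

$$0\le I_ju-u\le\max_Q(u-a)\le\sum_i\big[u(z+d\delta e_i)-2u(z)+u(z-d\delta e_i)\big].$$

Along a grid line in direction $i$, the $i$th bracket telescopes to at most $2d^2\delta$. There are $\delta^{1-d}$ such lines and $\delta^{-d}$ cells, so the average is $O(\delta^2)$. The same holds for $v$, and the bound passes to uniform limits. ∎

Define the Gaussian width

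$$w_j(T)=\sup_P\ \mathbb E\sup_{f\in\overline{\mathcal F}_T}\frac1{n_j}\sum_Q\xi_Q\,\Delta_jf(x_Q).$$

**Lemma 4.** *Let $T\ge1$, $\alpha=\alpha_T(d)$ and $1/p=1-1/\alpha$, so that $2<p\le\infty$. Up to powers of $j+2$, the following hold.*

*$(W_T)$ $w_j(T)=\tilde O(2^{-js_T(d)})$.*

*$(E_T)$ For every selection $P$ at level $j$ and every integer $1\le m\le n_j$, the set $\overline{\mathcal F}_T$ can be partitioned into $\exp(\tilde O(m))$ classes of $\|\cdot\|_{p,P}$-diameter $\tilde O(m^{-1/\alpha})$.*

*Proof.* In $w_j(T+1)$ it suffices to take the supremum over $\pm\sigma(g)$ with $g\in\mathcal F_T$.

*Proof of $(W_1)$.* The set $\mathcal F_0$ has a uniform $\delta^d$-net of size $\exp(O(j+1))$. Lemma 3 and the maximal inequality give

$$w_j(1)=\tilde O(\delta^{3/2}n_j^{-1/2})+O(\delta^d)=\tilde O(\delta^{(d+3)/2}).$$

*$(W_T)$ implies $(E_T)$.* Fix a selection $P'$ at a level $i\le j$. By Sudakov's inequality, the vectors $\Delta_if|_{P'}$ are covered by $e^m$ Euclidean balls of radius $r=Cn_iw_i(T)/\sqrt m$.

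For each $f$, record a ball containing its vector. Also record the positions of the $\min(m,n_i)$ coordinates at which the vector differs most from the center, and those differences to within $1/m$. There are $\exp(O(m(j+1)))$ possible records.

The unrecorded part of the difference has Euclidean norm at most $r$ and entries at most $r/\sqrt m$. Its normalized $L_p$-norm is therefore at most

$$n_i^{-1/p}\,r\,m^{1/p-1/2}=Cw_i(T)(n_i/m)^{1/\alpha}=\tilde O(m^{-1/\alpha}).$$

The last step uses $(W_T)$ and $n_i^{1/\alpha}=2^{is_T(d)}$. Since $1/m\le m^{-1/\alpha}$, two functions with the same record satisfy $\|\Delta_i(f-f')\|_{p,P'}=\tilde O(m^{-1/\alpha})$.

Now use the decomposition

$$f=I_0f+\sum_{i<j}I_{i+1}\Delta_if+\Delta_jf.$$

On a cell of level $i$, the function $|I_{i+1}\Delta_if|$ is bounded by the largest value of $|\Delta_if|$ at its $3^d$ vertices of level $i+1$. These vertices form $3^d$ selections at level $i$.

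Combine the records for all these selections, the record for $P$, and the values of $f$ at the corners of the cube to within $1/m$. Every cell of level $i$ contains the same number of cells of level $j$. The triangle inequality applied to $f-f'$ now gives $(E_T)$.

*$(E_T)$ implies $(W_{T+1})$.* Fix $P$ and consider the vectors $v_g=\Delta_j\sigma(g)|_P$ for $g\in\mathcal F_T$. Take the common refinement of the partitions in $(E_T)$ for $P$ and for the $2^d$ selections of cell vertices.

Since $\sigma$ is 1-Lipschitz, two members of one class satisfy $\|v_g-v_{g'}\|_{p,P}=\tilde O(m^{-1/\alpha})$. Lemma 3 gives $\|v_g-v_{g'}\|_{1,P}=O(\delta^2)$. By Hölder's inequality,

$$\|v_g-v_{g'}\|_{2,P}\le\|v_g-v_{g'}\|_{1,P}^{1-\alpha/2}\,\|v_g-v_{g'}\|_{p,P}^{\alpha/2}=\tilde O(\delta^{2-\alpha}m^{-1/2}).$$

Chain through class representatives for $m=1,2,4,\dots,n_j$. By the maximal inequality, each link contributes $\tilde O(\delta^{2-\alpha}n_j^{-1/2})$ to the width. So does the first representative, whose norm is $O(\delta^{3/2})=O(\delta^{2-\alpha})$. So does the last remainder, by Cauchy–Schwarz. Hence

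$$w_j(T+1)=\tilde O(\delta^{d/2+2-\alpha})=\tilde O(\delta^{s_{T+1}(d)}).\qquad∎$$

We also need $(E_T)$ on random points. Choose $j$ with $2n\le n_j<2^{d+1}n$. With probability at least $1-n^{-2}$, every cell contains $O(\log n)$ of $2n$ independent uniform points. Call such a sample *well spread*. It is contained in $O(\log n)$ selections. Refining the corresponding partitions gives the following.

**(E)** *On a well-spread sample of $n$ or $2n$ points, for $1\le m\le n$, the set $K\mathcal B_T$ splits into $\exp(\tilde O(m))$ classes of empirical $L_p$-diameter $\tilde O(Km^{-1/\alpha})$.*

**Proof of Proposition 5.** We use the double-sample method of Vapnik and Chervonenkis. Write $g=f-f^*$, so that $|g|\le3K$. Put $\rho=Kn^{-1/\alpha}$ and $L=(\log n)^a$, where $a$ is a large constant.

Consider dyadic $t\in[\rho,3K]$ and dyadic $v\le1$ with $tv\ge L\rho$. Then $vn\ge L/3$, and there are $O(\log^2n)$ such pairs. We bound the probability that some $g$ satisfies

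$$\nu(|g|>4t)\ge v\qquad\text{and}\qquad\nu_n(|g|>t)\le v/32.\tag{4}$$

Draw a second sample of size $n$. Given (4), with probability at least $1/2$ it contains at least $vn/2$ points with $|g|>4t$. Condition on the pooled sample, assumed well spread. Its split into two halves is then uniform.

Apply (E) with $m=\lceil vn/\sqrt L\rceil$. For large $a$ there are $e^{o(vn)}$ classes. Because $1/p=1-1/\alpha$, their diameter is

$$\tilde O(\sqrt L\,\rho\,v^{-1/\alpha})\le\tilde O(L^{-1/2})\,t\,v^{1/p}=o(tv^{1/p}),$$

where the hidden logarithms do not depend on $a$. By Markov's inequality, $g$ differs from its representative $g_0$ by more than $t$ at only $o(vn)$ points.

The set $\{|g_0|>2t\}$ thus has at least $vn/4$ points in the second half and at most $vn/16$ in the first. For fixed $g_0$, Hoeffding's inequality for sampling without replacement bounds the probability of this by $e^{-vn/32}$. A union bound excludes (4) for all $t$ and $v$, with high probability.

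It follows that, for all $g$ and all these $t$,

$$\nu(|g|>4t)\le64\,\nu_n(|g|>t)+2L\rho/t.$$

Multiply by $t$ and sum over the $O(\log n)$ values of $t$. ∎

**Proof of Proposition 6.** Work in dimension $k$ and write $s=s_T(k)$. For a cube $Q$, let $\psi_Q$ be $\psi$ rescaled from $[-2,2]^k$ to $Q$. It vanishes outside $Q$ and equals 1 on a fraction $2^{-k}$ of $Q$. With independent signs $\tau_Q$, put

$$g^\circ=c\sum_{j\ge1}j^{-2}2^{-j\beta}\sum_{Q\text{ of level }j}\tau_Q\psi_Q.$$

The $j$th term has Hölder norm $O(cj^{-2})$. So for small $c$, the function $f^\circ(x)=g^\circ(x_1,\dots,x_k)$ belongs to $\mathcal H$.

Fix $T$. Put $N=2^j$ and $a_j=cj^{-2}N^{-\beta}$. The set $\overline{\mathcal F}_T$ in dimension $k$ has an $L_1$-cover of radius $j^CN^{-s}$ and size $\exp(o(N^k))$.

- For $k\ge3$, apply $(E_T)$ at level $\lceil sj\rceil$ with $m=\lfloor N^k/j^{C'}\rfloor$ and $C'$ large. Lipschitz continuity transfers the bound from a selection to Lebesgue measure.
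- For $k=1$, use the convex decomposition in the proof of Lemma 3. Convex 1-Lipschitz functions on $[0,1]$ that vanish at 0 have uniform $\epsilon$-covers of size $\exp(O(\epsilon^{-1/2}))$ (Bronshtein, 1976).

Condition on the signs at all levels other than $j$, and fix a function $f_0$. On each cell of level $j$, at least one of the two signs makes $\int_Q|g^\circ-f_0|\ge2^{-k}a_jN^{-k}$. By Hoeffding's inequality,

$$\|g^\circ-f_0\|_{L_1}\ge2^{-k-2}a_j$$

except with probability $e^{-N^k/8}$.

Put $K_j=2^{-k-3}a_jj^{-C}N^s$ and take a union bound over the cover of $K_j\overline{\mathcal F}_T$. By Borel–Cantelli, almost surely, for every $T$ and all sufficiently large $j$,

$$\mathrm{dist}_{L_1}(g^\circ,K_j\overline{\mathcal F}_T)\ge2^{-k-3}a_j.$$

Fix such a choice of signs. Given a large $K$, take the least $j$ with $K_j\ge K$. Then $a_j=\tilde\Omega(K^{-\beta/(s-\beta)})$.

Finally, let $f$ be a function on $[0,1]^d$. Fixing its last $d-k$ coordinates does not increase $\|f\|_{[T]}$, since those coordinates become part of the biases. Averaging over them therefore does not increase the norm either. By Jensen's inequality, it also does not increase the $L_1$-distance to $f^\circ$. ∎

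### D Remaining proofs for Section 5

**Proof of Theorem 2.** Write $\alpha=\alpha_T(d)$ and $s=s_T(k)$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L_2(\nu_n)$. Least squares maximizes

$$J(f)=2\langle\xi,f-f^*\rangle-\|f-f^*\|^2.$$

Following the viewpoint of Chatterjee (2014), we locate the maximizer by bounding this quantity from both sides. Put

$$N=n^{1/(2\beta+\theta_T)},\qquad\epsilon=N^{-\beta},\qquad K(\rho)=\rho(n\rho^2)^{1/\alpha}.$$

Then $K(\epsilon)=N^{s-\beta}$. With high probability, $\|\xi\|\le2$ and $|\langle\xi,f_N-f^*\rangle|=O(\epsilon^2)$.

We first claim that, with high probability, for all dyadic $\rho\in[\epsilon,1]$ and all $f\in K(2\rho)\mathcal B_T$,

$$\langle\xi,f-f^*\rangle\le\tilde O\big(\rho^{1+\alpha/2}r^{1-\alpha/2}\big),\qquad r=\max(\|f-f^*\|,1/n).\tag{5}$$

Put $K=K(2\rho)$ and fix a dyadic $r$ between $1/n$ and $6K$. Restrict to $\|f-f^*\|\le r$, and set $m=(K/r)^\alpha$. It suffices to bound the supremum by $\tilde O(r\sqrt{m/n})$.

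If $m\ge n$, use Cauchy–Schwarz. Otherwise, chain through the partitions in (E), doubling $m'$ from $\lceil m\rceil$ up to $n$ and choosing representatives inside the restricted set. The first representative contributes $\tilde O(r\sqrt{m/n})$. Each link, and the last remainder, contributes $\tilde O(Km'^{-1/\alpha}\sqrt{m'/n})$, which decreases in $m'$ because $\alpha<2$. Gaussian concentration and a union bound over $\rho$ and $r$ prove (5).

*Upper bound.* Choose $K=\tilde O(K(\epsilon))$ so that $f_N\in K\mathcal B_T$. Then $J(\hat f_{T,K})\ge J(f_N)\ge-O(\epsilon^2)$. By (5) with $\rho=\tilde O(\epsilon)$,

$$r^2\le\tilde O\big(\epsilon^2+\epsilon^{1+\alpha/2}r^{1-\alpha/2}\big).$$

Hence $r=\tilde O(\epsilon)$.

*Lower bound for small budgets.* Let $a$ be a large constant, and suppose $K\le K(\epsilon\log^an)$. By Proposition 6, every $f\in K\mathcal B_T$ has $L_1(\nu)$ error $\tilde\Omega(\epsilon)$. The additive term in Proposition 5 is $\tilde O(\epsilon^{1+2/\alpha})$, which is smaller by a power of $n$. So $\|f-f^*\|=\tilde\Omega(\epsilon)$.

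*Lower bound for large budgets.* Otherwise, let $\rho\le1$ be the largest dyadic number with $K(\rho)\le K$. Then $\rho\ge\frac12\epsilon\log^an$. For a constant $b\ge2$, divide $\mathcal X$ into

$$m=\big\lfloor(n\rho^2/\log^bn)^{1/d}\big\rfloor^d$$

equal cubes $Q$, with rescaled bumps $\psi_Q$.

With high probability, each $\psi_Q$ equals 1 at $\Omega(n/m)$ sample points. Given the inputs, the variables $\langle\xi,\psi_Q\rangle$ are independent Gaussians of variance $\Omega(1/(mn))$. Since $m$ is at least a positive power of $n$, with high probability

$$\sum_Q|\langle\xi,\psi_Q\rangle|\ge c_0\sqrt{m/n}$$

for all these $\rho$, where $0<c_0\le1$ is a constant. Consider

$$f=f_N+\frac{c_0}2\sqrt{\frac mn}\,\sum_Q\mathrm{sign}\langle\xi,\psi_Q\rangle\,\psi_Q.$$

By Lemma 2(b), the second term has norm $\tilde O(\rho m^{1/\alpha})$, which is at most $K/2$ for large $b$. Then choose $a>b$ large enough that $\Lambda_T(f_N)\le K/2$. Thus $f$ is feasible, and

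$$J(\hat f_{T,K})\ge J(f)\ge\frac{c_0^2m}{2n}-O(\epsilon^2)=\tilde\Omega(\rho^2).$$

Hence $\langle\xi,\hat f_{T,K}-f^*\rangle=\tilde\Omega(\rho^2)$. If $\rho<1$, then $K<K(2\rho)$, and (5) forces $\|\hat f_{T,K}-f^*\|=\tilde\Omega(\rho)$. If $\rho=1$, Cauchy–Schwarz gives the same conclusion. Since $\rho\ge\epsilon$, the proof is complete. ∎

**Proof of Corollary 1.** Put $q=4/d$, $\omega_0=1$ and $\omega_i=\frac34q^i$ for $i\ge1$. Let $S_T=\sum_{i=0}^T\omega_i$. Induction in (1) gives $s_T(d)=\frac d2S_T/S_{T-1}$. Therefore

$$\frac{s_{T+1}(d)}{s_T(d)}=\frac{S_{T+1}S_{T-1}}{S_T^2}=1-\frac34U_T(q),\qquad U_T(q)=\frac{q^T(1-q/4)}{S_T^2}.$$

For $0<q<4/5$ we have $q/(4-q)<1/4$, so

$$\frac{qU_T'(q)}{U_T(q)}=T-\frac q{4-q}-\frac2{S_T}\sum_{i=0}^Ti\omega_i>\frac{H_T}{S_T},\qquad H_T=\sum_{i=0}^T\Big(T-2i-\frac14\Big)\omega_i.$$

Here $H_1=\frac34-\frac{15}{16}q\ge0$. Moreover,

$$H_{T+1}-H_T=S_T-\big(T+\tfrac54\big)\omega_{T+1}\ge0,$$

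because $\omega_i\ge\frac54\omega_{T+1}$ for $i\le T$. Thus $U_T$ is strictly increasing on $(0,4/5]$.

For $5\le k<d$ we obtain $U_T(4/k)>U_T(4/d)$, which means $\theta_{T+1}<\theta_T$. The limit is $d(k/2)/(d/2)=k$. For $k=1$, the sequence $\theta_T=2d/s_T(d)$ increases strictly to 4. The comparisons of errors follow from Theorem 1. ∎

**Proof of Theorem 3.** Fix a finite $T$ and recall that $\Lambda_\infty\le\Lambda_T$.

(i) By (2), every minimum-norm interpolant lies in $K\mathcal B_\infty$ for a deterministic $K=\tilde O(n^{1/\alpha_T(d)-\beta/\theta_T})$. Symmetrization, contraction, Proposition 2 and McDiarmid's inequality bound its $L_1(\nu)$ error by $\tilde O(K/\sqrt n)$. As $T\to\infty$, we have $\alpha_T(d)\to2$ and $\theta_T\to k$. Choose $T$ large in terms of $\zeta$.

(ii) Put $s=s_T(k)$ and $N=n^{1/(2s+2\beta)}$. Choose $K=\tilde O(N^{s-\beta})$ so that $f_N\in K\mathcal B_\infty$. Optimality gives

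$$\|\hat f_{\infty,K}-f^*\|^2\le\|f_N-f^*\|^2+4K\sup_{f\in\mathcal B_\infty}\langle\xi,f\rangle.$$

Conditionally on the values $|\xi_i|$, contraction bounds the expected supremum by $\max_i|\xi_i|$ times the Rademacher average in Proposition 2. So with high probability the right side is

$$\tilde O(N^{-2\beta}+K/\sqrt n)=\tilde O(N^{-2\beta}).$$

Since $2s_T(k)\to k$, choosing $T$ large completes the proof. ∎
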